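# ON THE PROBABILITY THAT A RANDOM SEARCH SETTLES AT THE MINIMUM

Claude

*Autonomous unpublished manuscript*

A search *settles* when the values at all of its trial points, and not only at the best one, approach the global minimum. We study the supremum of the settling probabilities that can be guaranteed over a class of problems. If settling is required at a prescribed rate (counted in trial points), or to within each prescribed tolerance, this supremum is one of the numbers 1, 1/2, 1/3, … or 0. This holds for every class, without noise or with noise of bounded variance. If convergence without a rate is all that is required, every number in [0,1] occurs, already for noiseless continuous functions on an interval. For noiseless problems on a countable domain, and classes that are separable in the uniform metric, we identify the integer in the tolerance law and show that convergence with probability one never requires randomization.

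## I. Introduction

A random search for the minimum of a function Q produces two sequences: the trial points $W_n^*$ at which Q is measured, and the basepoints $W_n$ that it reports. Convergence of the basepoints is well understood [1–3]. When the search runs on a working system, however, every trial is paid for, and the values $Q(W_n^*)$ are what matter.

Devroye [1] proved that his search with a learning memory can make these values converge in probability. He also gave a noiseless problem on which no search of his type, using only fresh random points and the basepoint, makes them converge with probability one, and he remarked that special problems might behave better. We ask the quantitative question: given an arbitrary class of problems, with what probability can any search be made to settle?

The usual way to raise a probability of success is to run independent copies and keep the best answer. This fails here, because the trials of the unsuccessful copies also count. Nor can these copies simply be stopped, since the one that looks worst may be about to find the minimum. One might therefore expect every probability to be optimal for some class.

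For plain convergence this is true (Theorem 3). There is a class of continuous functions with 100 valleys, at least 99 of which reach the known minimum, on which no search can guarantee more than 0.99.

Once a rate or a tolerance is prescribed, the answer changes. **Any guarantee above 1/(k+1) can be raised arbitrarily close to 1/k** (Theorem 1), and each value 1/k is optimal for a simple class (Theorem 2). The procedure that does this treats the given search as a black box and needs no knowledge of the class. Theorems 4 and 5 describe what randomization contributes for noiseless separable classes on a countable domain.

Stephens and Baritompa [4] used hidden wells to show that global optimization needs global information, and Theorem 2 iterates that device. For bandits, Lattimore and Munos [5] give conditions for bounded regret, Slivkins, Xu and Zuo [6] characterize the success of the greedy rule on finite classes, and Liu et al. [7] bound the loss of every trial with high probability in particular models. Krieg [8] compares random and deterministic optimization at a fixed budget on convex symmetric classes. These works do not determine the possible values of the settling probability.

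The closest results come from learning theory. Pitt [9] showed that identification in the limit with probability above 1/(k+1) is equivalent to identification by a team of k machines, and reciprocals of integers also arise in replicability [10]. We borrow the idea of a team. In those settings the learner may inspect the data without penalty. Here the measurements are themselves the loss, so a team member must decide whether to stay in a region by looking only inside it. The procedure of Section III is built around this constraint, and Theorem 3 shows that the direct analogue of Pitt's law is false for plain convergence.

## II. Problem Formulation

Let B be a Borel subset of $\mathbb R^m$. An *environment* assigns measurably to each $w\in B$ the distribution of an observation with mean $Q(w)$. We assume that

$$\sup_{w\in B}\operatorname{Var}_w(Y)<\infty . \tag{1}$$

The bound need not be known and may depend on the environment. A *noiseless* environment returns $Q(w)$ exactly and is identified with Q. The target $q=q(Q)=\inf_B Q$ is assumed finite.

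At iteration n a *search* chooses a trial point $W_n^*$ and a finite positive number of observations to take there. Both are Borel functions of a random seed and of the earlier observations. As in [1], time is counted in iterations, and the number of observations per iteration may grow. The loss is $L_n=|Q(W_n^*)-q|$.

Fix positive numbers $\varepsilon_1\ge\varepsilon_2\ge\cdots$ tending to 0. We consider four requirements.

- **(R)** For some integer $c\ge1$, $L_n\le c\,\varepsilon_{\lceil n/c\rceil}$ for all n.
- **(S)** $\sum_n L_n<\infty$.
- **(T$_\eta$)** $L_n\le\eta$ for all large n.
- **(C)** $L_n\to0$.

The constant c may depend on the run. For $\varepsilon_n=n^{-a}$, (R) says that $L_n=O(n^{-a})$. For $\varepsilon_n=2^{-n}$ it says that convergence is geometric. Changing finitely many terms does not affect (R). Sums of sequences that satisfy (R) also satisfy it, because

$$c\,\varepsilon_{\lceil n/c\rceil}+c'\varepsilon_{\lceil n/c'\rceil}\le(c+c')\,\varepsilon_{\lceil n/(c+c')\rceil}. \tag{2}$$

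The *value* of a nonempty class of environments, for a given requirement, is

$$v=\sup_{\text{searches}}\ \inf_{\text{environments}} P\{\text{the requirement is met}\}. \tag{3}$$

We write $v_R$, $v_S$, $v(\eta)$ and $v_C$ for the four values, and put $v_T=\inf_{\eta>0}v(\eta)$. Thus $v_T$ measures what can be guaranteed at every tolerance when the designer is told the tolerance.

## III. The Pooling Procedure

Let A be any search, let k and M be positive integers, and put $r=\lfloor M/(k+1)\rfloor+1$. Then $(k+1)r>M$. The pooled search keeps M independent copies of A in memory and may suspend and resume them.

**Distances.** Whenever copy i makes its m-th trial, take $\lceil m^2/\delta_m^2\rceil$ additional observations at that point and hide them from the copy. Call their average $Y_i(m)$. In a noiseless environment no additional observations are needed. Put $s_n(i,i)=0$. For $i\ne j$, define $\delta_m$ and $s_n(i,j)$ according to the requirement.

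- For (R), $\delta_m=\varepsilon_m$, and $s_n(i,j)$ is the least integer $c\ge1$ such that $|Y_i(m)-Y_j(m)|\le c\,\varepsilon_{\lceil m/c\rceil}$ for all $m\le n$.
- For (S), $\delta_m=m^{-2}$, and $s_n(i,j)=\lceil\sum_{m\le n}|Y_i(m)-Y_j(m)|\rceil$.
- For (T$_\eta$), $\delta_m=\eta$. Cut the line into cells of length $h>4\eta$, with a uniformly random shift. Then $s_n(i,j)$ is the number of $m\le n$ for which $Y_i(m)$ and $Y_j(m)$ lie in different cells.

In each case $s_n$ is symmetric, integer valued and nondecreasing in n, and it satisfies the triangle inequality. For (R) this follows from (2).

The *radius* $t_n(i)$ is the least t for which the ball $\{j:s_n(i,j)\le t\}$ contains at least r copies. Such radii are familiar from confidence amplification in estimation [11, 12].

**The table.** Suppose for the moment that all copies make one trial in every round. We maintain a table of k slots, initially empty. Round n has two steps.

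(i) Every occupant whose radius has increased leaves its slot.

(ii) Call copy i *admissible* if

$$s_n(i,j)>t_n(j)+2t_n(i)\quad\text{for every occupant } j. \tag{4}$$

While there is an admissible copy, place one of least radius in the first empty slot, breaking ties by index.

Lemma 1 shows that an empty slot is always available. An occupant is *permanent* if it never leaves, and *temporary* otherwise.

**The search.** Draw J uniformly from $\{1,\dots,k\}$. While slot J is empty, advance all copies and update the table.

Suppose that copy i enters slot J in round n, with radius t. Suspend all copies outside $C=\{j:s_n(i,j)\le t\}$. In rounds $m=n+1,n+2,\dots$, advance only the copies in C, and remove from C and suspend every j with $s_m(i,j)>t$.

If fewer than r copies remain in some round m, bring all suspended copies up to round m, compute the table up to that round, and continue according to the state of slot J.

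Since distances never decrease, C falls below r members in exactly the round in which i leaves the table. The search can therefore follow its own slot without advancing any suspended copy.

## IV. Theorems on the Probability of Settling

All proofs are in the Appendix.

**Theorem 1.** *Suppose that in an environment satisfying (1), A meets (R) with probability $p>1/(k+1)$. Then the pooled search meets (R) in that environment with probability at least*

$$\frac1k\Big(1-e^{-2M(p-1/(k+1))^2}\Big). \tag{5}$$

*The same holds for (S). If A meets (T$_\eta$) with probability $p>1/(k+1)$, the pooled search meets (T$_{h+\eta}$) with probability at least (5) multiplied by $1-4\eta/h$.*

*Consequently, for every class of environments satisfying (1), each of $v_R$, $v_S$ and $v_T$ belongs to $\{1,\tfrac12,\tfrac13,\dots\}\cup\{0\}$.*

In particular, a guarantee of 0.51 implies a guarantee of 0.999. The theorem does not assert that the supremum in (3) is attained. Its proof also applies when q in the loss $|Q(W_n^*)-q|$ is the essential infimum used in [1].

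The next theorem shows that none of the listed values can be removed.

**Theorem 2.** *Consider the noiseless class of Lipschitz functions on $[0,k]$, with no common Lipschitz constant, that are strictly decreasing and then strictly increasing on each interval $[i-1,i]$. For this class $v_S=v_T=v_C=1/k$, and $v_R=1/k$ whenever $\varepsilon_n\ge2^{-n}$.*

By rescaling, the class of all Lipschitz functions on an interval has value 0.

Without a prescribed rate, amplification can be impossible at every level of probability.

**Theorem 3.** *Let $1\le s<K$ be integers, and let all environments be noiseless.*

*(a) Consider the continuous functions $Q:[0,K]\to[0,1]$ that equal 1 at the integers, are quasiconvex on each interval $[i-1,i]$, and have a zero in at least s of these intervals. For this class $v_C=s/K$.*

*(b) Every number in $[0,1]$ equals $v_C$ for some class of continuous functions on $[0,1]$ with minimum 0.*

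*(c) For the requirement $L_n=o(\varepsilon_n)$, there is a class of Borel functions with value $s/K$.*

For example, the best guarantee for $L_n=O(1/n)$ can never be 2/3, while the best guarantee for $L_n=o(1/n)$ can.

We now identify the integer in the tolerance law. For the rest of this section B is countable and $\mathcal F$ is a nonempty noiseless class. We assume that $\mathcal F$ is *separable*: some countable family of functions approximates each of its members uniformly. Every countable class is separable. So is every class of continuous functions on a compact set, restricted to a countable dense set of admissible trial points.

An *η-test* consists of a window $[c,c+\eta]$, a nonempty set $V\subseteq B$, a finite set $T\subseteq B$, and a Borel set $R_F\subseteq\mathbb R^F$ for each finite $F\subseteq T\cup V$. A function f *passes* the test if $f(V)$ lies in the window and $f|_F\notin R_F$ for every such F. Failure is thus always revealed by finitely many evaluations in $T\cup V$.

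Let $k(\eta)$ be the least k for which there is a sequence of η-tests with the following properties, and let $k(\eta)=\infty$ if there is no such k.

- **(K1)** Every $f\in\mathcal F$ passes a test with $c\le q(f)$.
- **(K2)** No $f\in\mathcal F$ passes $k+1$ tests with pairwise disjoint windows.

There is also a dual quantity, which counts how often a deeper well can be hidden. For $f\in\mathcal G\subseteq\mathcal F$ and finite T, put $U(f)=\{w:f(w)\le q(f)+\eta\}$ and

$$\mathcal G[f,T]=\{g\in\mathcal G:\ g=f\text{ on }T\cup U(f),\ \ q(g)<q(f)-\eta\}. \tag{6}$$

Every class has *depth* at least 0. A class $\mathcal G$ has depth at least $d+1$ if it contains an f such that $\mathcal G[f,T]$ has depth at least d for every finite T. Let $d(\eta)\le\infty$ be the depth of $\mathcal F$.

Countable covers by closed conditions appear in the theory of eventually correct tests [13]. The finite sets in (6) play the role of Angluin's tell-tale sets [14].

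**Theorem 4.** *Let B be countable and let $\mathcal F$ be noiseless and separable.*

*(a) For every $\eta>0$, $v(\eta/4)\le1/k(\eta)\le v(2\eta)$. Hence $v_T=1/\sup_\eta k(\eta)$. If $k(\eta)<\infty$, there are $k(\eta)$ deterministic searches such that on each $f\in\mathcal F$ at least one meets (T$_{2\eta}$).*

*(b) If $\mathcal F$ is countable, then $v(\eta)\le1/d(\eta)\le v(2\eta)$. Hence $v_T=1/\sup_\eta d(\eta)$.*

For these classes, one roll of a fair die before the first trial is all the randomization needed to guarantee $v_T$ at any tolerance. For convergence with probability one, which was the requirement in [1], even the die is unnecessary.

**Theorem 5.** *Let B be countable and let $\mathcal F$ be noiseless and separable. If a random search meets (C) with probability one on every $f\in\mathcal F$, then a deterministic search meets (C) on every $f\in\mathcal F$. This can fail without separability.*

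## V. Conclusion

When a rate or a tolerance is prescribed, the best guaranteed probability of settling is zero or the reciprocal of an integer, whatever the class of problems. A memory of suspended copies raises any other guarantee arbitrarily close to the next reciprocal. For convergence without a rate there is no such law.

Two limitations remain. Under noise, pooling preserves rates measured in trial points but increases the number of observations, and we claim no law for rates measured in observations. Also, Theorem 5 reduces convergence with probability one to a deterministic question, but it does not give a structural criterion like that of Theorem 4.

## VI. Appendix

**Lemma 1.** *The table of Section III never needs more than k slots. If the radius of a copy $i^*$ stays bounded, then some permanent occupant j satisfies $\sup_n s_n(i^*,j)<\infty$.*

**Proof.** An occupant's radius is constant during its stay, and distances do not decrease. By (4) and the triangle inequality, the balls of the occupants and the ball of any one admissible copy are therefore pairwise disjoint. Each has at least r members and $(k+1)r>M$. This proves the first statement.

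Suppose that the second is false, and let $t^*=\lim t_n(i^*)$. Say that an occupant j *blocks* in round n if

$$s_n(i^*,j)\le t_n(j)+2t^* .$$

Choose $n_0$ so large that:

- all permanent occupants enter before round $n_0$, and none of them blocks from round $n_0$ on;
- every bounded radius is constant from round $n_0$ on;
- every unbounded radius exceeds $4t^*$ from round $n_0$ on.

A copy that enters in a round $n\ge n_0$ is temporary, so its radius exceeds $4t^*$.

At the end of each round $n\ge n_0$ the copy $i^*$ is not admissible. Hence some occupant $j'$ blocks, and it must be temporary. Take n so large that all temporary occupants that entered before round $n_0$ have left. Then $j'$ entered in a round $m\ge n_0$, and it already blocked in that round.

When $j'$ was placed, $i^*$ had a smaller radius and so was not admissible. Thus another occupant j was blocking, and

$$s_m(j',j)\le t_m(j')+t_m(j)+4t^*<t_m(j)+2t_m(j').$$

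This contradicts the admissibility of $j'$. ∎

**Lemma 2.** *Let $1\le s<K$. A randomized reader has K infinite binary tapes. At each step it chooses a tape, using its seed and the digits seen so far, and reads the next digit of that tape. Suppose that whenever exactly s tapes contain infinitely many ones, the other tapes are read only finitely often with probability at least p. Then $p\le s/K$.*

**Proof.** Fix $p'<p$, and let J be a set of $K-s$ tapes. We claim that any finite prefixes of the K tapes can be extended so that, for *every* continuation, the tapes in J are read finitely often with probability at least $p'$.

Continue the tapes in J with zeros, and let X be the compact space of continuations of the other tapes. Let $X_N\subseteq X$ be the set on which

$$P\{\text{no tape of }J\text{ is read after step }N\}\ge p'.$$

This probability is a decreasing limit of functions of finitely many digits, so $X_N$ is closed. The union of the $X_N$ contains the dense $G_\delta$ set on which all s remaining tapes have infinitely many ones. By Baire's theorem some $X_N$ contains a cylinder.

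Extend the prefixes outside J so that they specify this cylinder, and append N zeros to the prefixes in J. A run that does not read J after step N is unaffected by the remaining digits of those tapes. This proves the claim.

Apply the claim to all $\binom Ks$ sets J in turn, and fix any continuation. Every run reads some tape infinitely often. It therefore reads at most $\binom{K-1}{s-1}$ of the sets J finitely often. Hence $p'\binom Ks\le\binom{K-1}{s-1}$, that is, $p'\le s/K$. ∎

**Proof of Theorem 1.** Generate M independent complete runs of A in advance, with their additional observations. The pooled search reveals initial parts of these runs. The table is a function of the runs and the cell shift, and is independent of J.

By (1), Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $Y_i(m)$ is within $\delta_m$ of the true value for all i and all large m.

Consider (R), and call a copy *successful* if its complete run meets (R). By (2), two successful copies stay at bounded distance from each other. Also by (2), a copy at bounded distance from a successful copy is successful.

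By Hoeffding's inequality, at least r copies are successful with probability at least $1-\exp(-2M(p-1/(k+1))^2)$. On this event every successful copy has bounded radius. By Lemma 1, some slot has a successful permanent occupant. With conditional probability at least $1/k$, slot J is such a slot.

In that case the pooled search reaches the permanent stay after finitely many trials. From some later time on, it advances only copies at bounded distance from the occupant, and all of these are successful. During this stay, its n-th trial is the m-th trial of some copy, with $m\ge n/M$. If c is a common constant in (R) for the successful copies, then $L_n\le c\,\varepsilon_{\lceil n/(Mc)\rceil}$ for all large n. This gives (5).

The proof for (S) is the same, since the estimation errors are summable and finitely many summable sequences are interleaved.

For (T$_\eta$), the interval $[q-2\eta,q+2\eta]$ lies in one cell with probability $1-4\eta/h$, independently of the runs. If it does, the estimates of every successful copy eventually lie in that cell, so these copies stay at bounded distance from each other. Any copy at bounded distance from one of them eventually has its estimates in the same cell, and hence has loss at most $h+\eta$. The preceding argument now applies.

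Finally, suppose that $1/(k+1)<v_R\le1/k$. Choose A with a guarantee above $1/(k+1)$ and let $M\to\infty$ in (5). This gives $v_R=1/k$. The same argument applies to $v_S$. If $v_T>1/(k+1)$, then $v(2h)\ge(1-4\eta/h)/k$ whenever $0<4\eta<h$. Letting $\eta\to0$ and then $h\to0$ gives $v_T\ge1/k$. ∎

**Proof of Theorem 2.** Choose one of the k valleys uniformly and apply ternary search in it. With probability at least $1/k$ the valley contains a global minimizer, and then the losses decrease geometrically.

For the converse, suppose that a search meets (T$_{1/2}$) with probability at least p throughout the class. Let $f_0(w)=|w-(i-\frac12)|$ on $[i-1,i]$. Obtain $f_j$ from $f_{j-1}$ by inserting a V-shaped well with bottom $-j$ in a short open interval $H_j=(j-\frac12,\,j-\frac12+h_j)$. Every $f_j$ belongs to the class.

Let $E_j$ be the set of seeds whose run on $f_j$ is eventually confined to $H_j$. Then $P(E_j)\ge p$. Such a run has only finitely many trials in any other valley.

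Fix $\delta>0$. When we come to choose $h_l$, we can take it so small that, for each $j<l$, the seeds in $E_j$ whose run on $f_j$ visits $H_l$ have probability at most $\delta/k$.

On the rest of $E_j$, the runs on $f_j$ and on $f_k$ coincide. Thus, for each j, the run on $f_k$ is eventually confined to $H_j$ with probability at least $p-\delta$. These k events are disjoint, so $p\le1/k$. Each of (R), (S) and (C) implies (T$_{1/2}$), which completes the proof. ∎

**Proof of Theorem 3.** (a) Choose a valley uniformly. Let $A_n$ be the set of minimizers of Q on its dyadic grid of mesh $2^{-n}$. First evaluate the endpoints. In round $n+1$, evaluate the points of the next grid that lie within $2^{-n-1}$ of $A_n$.

These points include $A_{n+1}$. Indeed, a point of $A_{n+1}$ on the old grid lies in $A_n$. Any other point of $A_{n+1}$ has a neighbor on the old grid in the direction of a point of $A_n$, and that neighbor lies in $A_n$ by quasiconvexity. By uniform continuity, the trial values tend to the minimum of the valley. Hence $v_C\ge s/K$.

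Now let a search guarantee p, and fix $\delta>0$. Choose positive integers $n_m$ with $K\sum_m1/n_m\le\delta$. From K tapes we build a random function as follows.

For tape i, let $a_m=2^{-b_m}$, where $b_m$ is the number of ones among its first m digits. Start with $I_0=[i-1,i]$. Divide $I_{m-1}$ into $n_m$ equal closed intervals, choose one of them, $H_m$, uniformly, and let $I_m$ be its middle third. Put $Q=a_{m-1}$ on $I_{m-1}\setminus H_m$. On the outer thirds of $H_m$, interpolate linearly from $a_{m-1}$ to $a_m$. At the common point of the $I_m$ put $Q=\lim a_m$.

This function is continuous and quasiconvex on the valley and equals 1 at its endpoints. Its minimum there is 0 exactly when the tape has infinitely many ones.

A reader can simulate the search on Q. Assign each integer point to one valley. At the m-th trial in valley i, the reader reads digit m of tape i and only then draws $H_m$. Unless the trial lies in the interior of $H_m$, which has conditional probability at most $1/n_m$, the reader knows the value of Q there. Otherwise it answers arbitrarily. The whole simulation is exact with probability at least $1-\delta$.

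If exactly s tapes have infinitely many ones, then Q is in the class, and a run that meets (C) visits the other valleys finitely often. Lemma 2 gives $p-\delta\le s/K$.

(b) A class with one function has value 1. For $p<1$, take fractions $s_l/K_l\in(0,1)$ decreasing to p. Rescale the l-th class of (a) to $[0,1]$, multiply its functions by l, and take the union over l. A trial at 0 reveals l, so the union has value $\inf_l s_l/K_l=p$.

(c) We may assume that $\varepsilon_1\le1$. Let $B=[0,K)$. On each interval $[i-1,i)$, let Q equal 1 except on a chain of distinct points

$$x_1=i-1,\qquad x_{m+1}=i-1+Q(x_m),\qquad 0<Q(x_m)<1 .$$

The class consists of the functions for which at least s chains satisfy $Q(x_m)=o(\varepsilon_m)$. Following a random chain succeeds with probability at least $s/K$.

For the converse, take $a_m$ as in (a) and put $Q(x_m)=a_m\varepsilon_mU_m$. The $U_m$ are uniform on $(\frac12,1)$ and independent, within and across chains. The chain points are almost surely distinct.

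At the m-th trial in interval i, the reader reads digit m and draws $U_m$. The points $x_l$ with $l>m$ have continuous distributions and are independent of the choice of that trial. Almost surely the trial is none of them, so the simulation is exact.

It also follows that a trial at time n in this interval has value at least $\frac12\varepsilon_n\lim a_m$. If the tape has finitely many ones, a successful run therefore visits the interval finitely often. If s tapes have infinitely many ones, Q is almost surely in the class. Lemma 2 finishes the proof. ∎

**Proof of Theorem 4.** Let $\mathcal V$ consist of the sets $\{g<t\}$, where t is rational and g belongs to the countable approximating family. For every $f\in\mathcal F$ and $0<a<b$, some $V\in\mathcal V$ satisfies

$$\{f\le q(f)+a\}\subseteq V\subseteq\{f\le q(f)+b\}. \tag{7}$$

*(a) From a search to tests.* Suppose that a search meets (T$_{\eta/4}$) with probability greater than $\rho>1/(k+1)$ on every $f\in\mathcal F$. Take a rational c, a nonempty $V\in\mathcal V$, a finite T and an integer N. Let E be the event that the first N trials lie in T and all later trials lie in V. Consider the condition

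$$f(V)\subseteq[c,c+\eta],\qquad P_f(E)\ge\rho . \tag{8}$$

This is an η-test. Indeed, $1-P_f(E)$ is the supremum, over finite $F\subseteq T\cup V$, of the probability that some trial violates E while all earlier trials lie in F. That probability is a Borel function of $f|_F$, and we let $R_F$ be the set on which it exceeds $1-\rho$.

There are countably many tests (8). To verify (K1), choose V from (7) with $a=\eta/4$ and $b=\eta/2$, choose $c\in(q-\eta/2,q]$, and then take N and T large. To verify (K2), note that tests passed by f with disjoint windows have disjoint sets V, and hence disjoint events E. There are at most k of them. Thus $k(\eta)\le k$, which proves $v(\eta/4)\le1/k(\eta)$.

*From tests to searches.* Let a sequence of tests satisfy (K1) and (K2) for k. We define a master process with k slots. In round n it evaluates the n-th point in an enumeration of B, with repetitions if B is finite. It then removes from the slots all tests that the data have refuted. If a slot is empty, it places there the first of the first n tests, if there is one, that meets three conditions:

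- it is unrefuted;
- its window contains a value already observed;
- its window lies entirely below the windows of all occupants.

Fix $Q\in\mathcal F$. An occupant is permanent exactly when Q passes it. We claim that some permanent occupant has $c\le q+\eta$.

Suppose not, and let τ be the test given by (K1). The windows of the permanent occupants are pairwise disjoint, and the window of τ lies below all of them. By (K2) there are fewer than k permanent occupants.

There are infinitely many rounds in which no temporary occupant remains after the removals. Otherwise, from some round on, consider the highest level c among the temporary occupants that remain. Each newcomer's level is more than η below it. It therefore never increases, and it falls by more than η once the current temporary occupants have left. So it tends to $-\infty$. This is impossible, because every occupant's window contains a value of Q.

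Take such a round so late that all permanent occupants have entered, τ is eligible, and every test that precedes τ and that Q fails has been refuted. In this round a test that Q passes is placed. It is a new permanent occupant, which is a contradiction. The claim follows.

The j-th deterministic search follows the master process until a test enters slot j. It then suspends that process, evaluates T, and runs through V, with repetitions if V is finite. If the test is refuted, it resumes the master process until the next test enters slot j, and so on.

For the slot given by the claim, all but finitely many trials have value at most $c+\eta\le q+2\eta$. Choosing j uniformly gives $v(2\eta)\ge1/k$.

*(b)* Let $d\le d(\eta)$ be finite, let a search guarantee (T$_\eta$) with probability p, and fix $\delta>0$. Choose $f_1$ witnessing depth at least d. There are a finite $T_1$ and a set $E_1$ of seeds, of probability at least $p-\delta$, whose runs on $f_1$ succeed and stay in $T_1\cup U(f_1)$. Choose $f_2$ witnessing depth at least $d-1$ in $\mathcal F[f_1,T_1]$, and continue inside the successive subclasses up to $f_d$.

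For $a<b$, a seed in $E_a$ has the same run on $f_b$ as on $f_a$. Its values are at least $q(f_a)>q(f_b)+\eta$, so it fails on $f_b$. The sets $E_a$ are therefore disjoint, and $p\le1/d$.

By (a), it remains to prove that $k(\eta)\le d(\eta)$ when $d(\eta)$ is finite. Induction on the definition shows that depth is monotone under inclusion. Enumerate $\mathcal F$ afresh as $f_1,f_2,\dots$. Test l has $c=q(f_l)$ and $V=U(f_l)$, and it demands agreement with $f_l$ on $T_l\cup V$.

For a finite set Λ of indices, put $\mathcal G_\Lambda=\bigcap_{a\in\Lambda}\mathcal F[f_a,T_a]$, with $\mathcal G_\emptyset=\mathcal F$. Choose the finite sets $T_l$ in order, subject to two conditions.

1. If $a<l$ and $f_l$ fails test a, then $T_l$ contains a point of $T_a\cup U(f_a)$ at which $f_l\ne f_a$.
2. If $\Lambda\subseteq\{1,\dots,l-1\}$ and $f_l\in\mathcal G_\Lambda$, then $\mathcal G_{\Lambda\cup\{l\}}=\mathcal G_\Lambda[f_l,T_l]$ has smaller depth than $\mathcal G_\Lambda$.

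The second condition can be met by the definition of depth and monotonicity, since there are finitely many sets Λ. Property (K1) is immediate.

Suppose that Q passes tests $l_1<\dots<l_m$ with disjoint windows. By condition 1, $f_{l_b}$ passes test $l_a$ whenever $a<b$. Hence $q(f_{l_b})\le q(f_{l_a})$, and disjointness of the windows gives $q(f_{l_b})<q(f_{l_a})-\eta$. So $f_{l_b}\in\mathcal G_{\{l_1,\dots,l_{b-1}\}}$ for each b. By condition 2 the depth falls m times, and $m\le d(\eta)$. This is (K2). ∎

**Proof of Theorem 5.** Let $O_1,O_2,\dots$ be the complements of the sets in $\mathcal V$. The deterministic search keeps, for every seed ω, a finite initial part of the corresponding run of the random search. Initially all these parts are empty. Let $x(\omega)$ be the next trial requested by that run.

In each round, let F be the shortest initial segment of B with $P\{x\in F\}\ge3/4$. While some i satisfies

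$$F\cap O_i\ne\emptyset,\qquad P\{x\in F\cap O_i\}\le2^{-i-1},$$

remove $F\cap O_i$ from F for the least such i. This ends because F is finite. Each i is used at most once, so the probability removed is at most 1/2, and F remains nonempty.

Evaluate all remaining points of F, and advance by one trial every seed with $x(\omega)\in F$. By Fubini's theorem, these decisions are Borel functions of the values observed.

Suppose that this search visits $O_i$ infinitely often. Then in infinitely many rounds, a set of seeds of probability greater than $2^{-i-1}$ makes a new trial in $O_i$. Since $P(\limsup E_n)\ge\limsup P(E_n)$ for any events $E_n$, the random search visits $O_i$ infinitely often with positive probability.

Given $f\in\mathcal F$ and $\eta>0$, (7) provides an i with

$$\{f>q+\eta\}\subseteq O_i\subseteq\{f>q+\eta/2\}.$$

The random search almost surely visits this set finitely often. So the deterministic search visits it finitely often, and (C) follows.

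For the last assertion, let B be the union of disjoint blocks $B_n$ of $2^n$ points. Consider the functions that equal 2 at exactly one point of each block and whose other values are either all 1, or 1 up to some block and 0 in all later blocks.

Draw one point uniformly from each block in turn, and stay at the first zero found. By the Borel–Cantelli lemma, this search meets (C) with probability one.

Against a deterministic search, assign the value 2 to the first point visited in each block and the value 1 to the others. If the search visits infinitely many blocks, it fails on a function with no zeros. If it visits finitely many, it fails on a function whose zeros lie beyond them. ∎
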